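# Bounding Effective $p$-Resistance via Nested Unit Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the approximation theorem of Saito and Herbster for the effective $p$-resistance. Both of its bounds come from maximizing one linear function over three nested sets, and the only tool is Hölder's inequality. The proof gives the published statement verbatim for unweighted graphs, and more generally whenever the weights are constant along every cycle. For arbitrary weights, it gives the same statement with the weighted pseudoinverse of the incidence matrix in place of the ordinary one. A change is necessary: we show that for every $p\neq2$ the published lower bound fails on weighted graphs by an unbounded factor. We also show that the corrected constant is tight.

## 1. Introduction

The effective $p$-resistance $r_{G,p}$ measures how far apart two vertices of a graph are (Herbster & Lever, 2009). It reflects cuts for small $p$ and path lengths for large $p$ (Alamgir & von Luxburg, 2011), and a power of it is a metric (Herbster, 2010). These properties suit clustering, but every pair of vertices requires its own optimization problem.

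Saito & Herbster (2023), cited below as [SH], proposed an approximation that needs only the pseudoinverse $L^+$ of the graph Laplacian. Their main theorem [SH, Thm. 3.3] states that, for $1/p+1/q=1$,

$$
\frac{1}{\alpha_{G,p}^{p}}\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p\le r_{G,p}(i,j)\le\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p, \tag{1}
$$

where $\alpha_{G,p}:=\|W^{1/p}CC^+W^{-1/p}\|_p$, $C$ is the incidence matrix, and $W$ is the diagonal matrix of edge weights.

We consider two questions: i) how little is needed to prove such a bound, and ii) for which weights Eq. (1) is true.

For i), the original proof constructs a test potential and verifies its feasibility through lemmas on generalized inverses and orthogonal complements. Another route goes through flow–potential duality and oblivious routing. We replace both by a pair of set inclusions, each of which is immediate from a definition.

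For ii), Eq. (1) **cannot be proved as printed for all weights, because it is false**. The repair is to replace $C^+=(C^\top C)^+C^\top$ by its weighted version $(C^\top WC)^+C^\top W$. The two matrices coincide exactly when the orthogonality lemma of the original proof is true. Thus we recover Eq. (1) on every graph where that lemma holds, and we obtain a valid bound on all other graphs.

In summary, i) we prove the corrected theorem in a few lines, for all weights and all $p>1$; ii) we show that its constant is tight and bound its size; and iii) we give counterexamples to the printed constant. *The appendices contain the proofs. The proof of the main theorem is Appendix A, and it depends only on Sec. 2.*

## 2. Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n\ge2$ vertices, $m$ edges, and positive weights $\mathbf w\in\mathbb R^m$. Put $W:=\operatorname{diag}(\mathbf w)$. Orient the edges arbitrarily, and let $C\in\mathbb R^{m\times n}$ have the row $(\mathbf e_i-\mathbf e_j)^\top$ for an edge from $i$ to $j$. The Laplacian is $L:=C^\top WC$, and $M^+$ denotes the Moore–Penrose pseudoinverse of a matrix $M$.

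Let $\mathcal H:=\{\mathbf x\in\mathbb R^n:\sum_ix_i=0\}$. Since $G$ is connected, the kernels of $C$ and $L$ consist of the constant vectors. Hence $C^+$ and $L^+$ both have image $\mathcal H$, and

$$
L^+L\mathbf x=C^+C\mathbf x=\mathbf x\qquad(\mathbf x\in\mathcal H). \tag{2}
$$

Throughout, $p,q>1$ satisfy $1/p+1/q=1$. For $\mathbf g,\mathbf h\in\mathbb R^m$ and $\mathbf x\in\mathbb R^n$, write

$$
\langle\mathbf h,\mathbf g\rangle_{\mathbf w}:=\sum_\ell w_\ell h_\ell g_\ell,\qquad
\|\mathbf g\|_{\mathbf w,p}:=\Big(\sum_\ell w_\ell|g_\ell|^p\Big)^{1/p},\qquad
\|\mathbf x\|_{G,p}:=\|C\mathbf x\|_{\mathbf w,p}.
$$

Norms of matrices are the induced operator norms. In particular, $\|M\|_{\mathbf w,p}=\|W^{1/p}MW^{-1/p}\|_p$, so $\alpha_{G,p}=\|CC^+\|_{\mathbf w,p}$.

For $i\ne j$, the *$p$-resistance* is

$$
r_{G,p}(i,j):=\big(\min\{\|\mathbf x\|_{G,p}^p: x_i-x_j=1\}\big)^{-1}.
$$

Both $x_i-x_j$ and $\|\mathbf x\|_{G,p}$ are positively homogeneous and are unchanged by adding a constant to $\mathbf x$. The definition therefore reads

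$$
r_{G,p}(i,j)^{1/p}=\max\{x_i-x_j:\mathbf x\in\mathcal H,\ \|\mathbf x\|_{G,p}\le1\}. \tag{3}
$$

We use Hölder's inequality together with its usual equality case, $g_\ell\propto\operatorname{sgn}(h_\ell)|h_\ell|^{q-1}$.

**Lemma 2.1 (Hölder).** *For every $\mathbf h\in\mathbb R^m$, $\ \max\{\langle\mathbf h,\mathbf g\rangle_{\mathbf w}:\|\mathbf g\|_{\mathbf w,p}\le1\}=\|\mathbf h\|_{\mathbf w,q}$.*

## 3. Unit Balls and Bounding $p$-Resistance

This section states the approximation theorem and then examines its constant.

### 3.1. Bounding $p$-Resistance via Weighted Pseudoinverse

Define

$$
T:=L^+C^\top W,\qquad \beta_{G,p}:=\|CT\|_{\mathbf w,p}=\|W^{1/p}CTW^{-1/p}\|_p .
$$

The matrix $T$ is the weighted least-squares inverse of $C$. For an unweighted graph, $T=(C^\top C)^+C^\top=C^+$, and so $\beta_{G,p}=\alpha_{G,p}$.

**Theorem 3.1.** *For every connected weighted graph $G$, every $p>1$, and all $i\neq j$,*

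$$
\frac{1}{\beta_{G,p}^{p}}\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p\le r_{G,p}(i,j)\le\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}^p .
$$

*If $G$ is a tree, both inequalities are equalities.*

The tree case is [SH, Thm. 3.4]. The idea of the proof is that the exact and approximate values are maxima of the same function $x_i-x_j$. One maximum is over the unit ball of potentials. The other is over the image under $T$ of the unit ball of edge vectors. It is therefore enough to compare these two sets.

Running the same proof with $C^+$ in place of $T$ shows which approximation $\alpha_{G,p}$ controls for general weights.

**Proposition 3.2.** *Under the same assumptions, with $\mathbf f:=W^{-1/p}(C^+)^\top(\mathbf e_i-\mathbf e_j)$,*

$$
\alpha_{G,p}^{-p}\|\mathbf f\|_q^p\le r_{G,p}(i,j)\le\|\mathbf f\|_q^p .
$$

Thus Eq. (1) pairs the approximation of Thm. 3.1 with the constant of Prop. 3.2.

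### 3.2. Tightness and Size of $\beta_{G,p}$

We next check that the short proof loses nothing in the constant. Write

$$
\mathbf y_{ij}:=L^+(\mathbf e_i-\mathbf e_j),\qquad \rho_{G,p}(i,j):=\frac{\|\mathbf y_{ij}\|_{G,q}}{r_{G,p}(i,j)^{1/p}} .
$$

In this notation, Thm. 3.1 says that $1\le\rho_{G,p}(i,j)\le\beta_{G,p}$.

**Proposition 3.3.** *For every connected weighted graph $G$, the following hold.*

*i) $\beta_{G,p}$ is the least $c>0$ such that, for all $\mathbf b\in\mathcal H$,*

$$
\|L^+\mathbf b\|_{G,q}\le c\,\max\{\mathbf b^\top\mathbf x:\mathbf x\in\mathcal H,\ \|\mathbf x\|_{G,p}\le1\}.
$$

*ii) As $p\to\infty$, $\max_{i\ne j}\rho_{G,p}(i,j)$ and $\beta_{G,p}$ converge to the same limit.*

*iii) $\beta_{G,p}=\beta_{G,q}\le(n-1)^{|1-2/p|}$.*

By i), the constant is optimal when $\mathbf e_i-\mathbf e_j$ is allowed to be any vector in $\mathcal H$. By ii), it is asymptotically attained by a pair of vertices in every graph. By iii), $\beta_{G,2}=1$, so Thm. 3.1 contains the classical formula for the 2-resistance for all weights.

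## 4. Comparison with the Published Constant

This section relates Thm. 3.1 to Eq. (1). We first describe graphs on which they are the same statement, and then graphs on which Eq. (1) fails.

### 4.1. Connection between the Two Pseudoinverses

The original proof relies on [SH, Lemma D.1], which asserts that $\langle C\mathbf x,\mathbf g\rangle_{\mathbf w}=\langle C\mathbf x,CC^+\mathbf g\rangle_{\mathbf w}$ for all $\mathbf x$ and $\mathbf g$. This is condition ii) below.

**Proposition 4.1.** *The following are equivalent: i) the weights are constant along every cycle of $G$; ii) $C^\top W(I-CC^+)=0$; iii) $T=C^+$.*

Under these conditions, Thm. 3.1 is exactly Eq. (1). Otherwise the cited lemma is false. Its proof treats $MM^\dagger$ as an orthogonal projector for an arbitrary generalized inverse $M^\dagger$, although this projector may be oblique.

### 4.2. Counterexamples for General Weights

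The failure of the lemma also affects the statement.

**Proposition 4.2.** *For every $p>1$ and every integer $k\ge2$, there is a simple connected weighted graph $G$ with vertices $i,j$ such that*

$$
\alpha_{G,p}\le4\qquad\text{and}\qquad\rho_{G,p}(i,j)\ge\tfrac12k^{|1-2/p|}.
$$

*For every $p>1$, the second inequality also holds on a weighted cycle with $k+1$ vertices.*

Eq. (1) asserts $\rho_{G,p}(i,j)\le\alpha_{G,p}$, so it fails by an unbounded factor for each $p\ne2$. For a concrete instance, take $p=4$ and a cycle with 101 edges. Give one edge $\{i,j\}$ weight 1 and the other edges weight 100. Then $\rho_{G,4}(i,j)\ge5$, while $\alpha_{G,4}\le4$.

The cycles show that Prop. 3.3 iii) is sharp within a factor of 2. They also show that, for $p\neq 2$, the guarantee $\rho_{G,p}(i,j)\le m^{|1/2-1/p|}$ obtained from [SH, Thm. 3.3 and Prop. 3.5] does not hold for general weights.

## 5. Related Work

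This section credits the ideas we use and compares our proof with the two closest arguments.

The approximation, its exactness on trees, and the use of Hölder's inequality with the norm of a projector to analyze it are due to [SH]. Their proof first rewrites the constraint by a reproducing kernel identity. It then solves a relaxed problem on the edges, projects the solution, proves feasibility by an orthogonal decomposition, and estimates the resulting energy. Our proof keeps their two ingredients. However, comparing unit balls leaves no constraint to preserve, so the test potential and its feasibility proof disappear. The feasibility proof is where the error occurs.

The other close line of work is linear oblivious routing, where the competitive ratio is expressed as an operator norm (Lawler & Narayanan, 2009; Kelner & Maymounkov, 2011, Thm. 3.1; Kelner et al., 2014, Lemma 11; Florescu et al., 2024, Lemma 4.1). The matrix $T^\top$ is the electrical routing operator, and the constant of Kelner and Maymounkov equals $\|CT\|_\infty$. Hence the weighted projector $CT$ and its role are known.

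These ideas give the shortest other derivation of Thm. 3.1 that we know. One identifies $r_{G,p}^{1/p}$ with the least weighted $q$-norm of a unit flow (Alamgir & von Luxburg, 2011, Prop. 4). One then checks that the electrical flow is a unit flow and is the image of the optimal flow under $(CT)^\top$. Our argument is the dual form of this one. Since the $p$-resistance is defined by potentials, working with potentials removes both the flows and the flow–potential duality theorem.

The remaining devices are also standard. Comparing convex sets by their support functions is classical, and Eq. (3) appears, for example, in Kalman & Krauthgamer (2021, Claim 2.2). The cuts used in Appendix B appear in Kelner & Maymounkov (2011). An edge in parallel with long paths is a known hard instance for electrical flows, discussed without weights in the appendix of [SH] and in Florescu et al. (2024). Our addition is a choice of weights that keeps $\alpha_{G,p}$ bounded. We are not aware of an earlier counterexample to Eq. (1).

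## 6. Conclusion

We have derived the approximation theorem for $p$-resistance from two set inclusions and Hölder's inequality. The result agrees with the published theorem whenever the two pseudoinverses coincide, and it supplies a tight constant for all weights. We have not examined the separate statement on semi-supervised learning in [SH, Thm. 4.1]. Our counterexamples are worst-case constructions and do not contradict the experiments in [SH]. A natural next step is to bound $\beta_{G,p}$ for the Gaussian-weighted nearest-neighbor graphs used in clustering.

## Appendix A. Proofs for Theorem 3.1 and Proposition 3.2

### A.1. Proof for Theorem 3.1

Consider the unit balls

$$
K:=\{\mathbf x\in\mathcal H:\|C\mathbf x\|_{\mathbf w,p}\le1\},\qquad B:=\{\mathbf g\in\mathbb R^m:\|\mathbf g\|_{\mathbf w,p}\le1\}.
$$

If $\mathbf x\in K$, then $C\mathbf x\in B$ and $\mathbf x=L^+L\mathbf x=T(C\mathbf x)$. If $\mathbf g\in B$, then $T\mathbf g\in\mathcal H$ and $\|CT\mathbf g\|_{\mathbf w,p}\le\beta_{G,p}$. Hence

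$$
K\subseteq TB\subseteq\beta_{G,p}K. \tag{4}
$$

Maximize $x_i-x_j$ over these three sets. Over $K$, the maximum is $r_{G,p}(i,j)^{1/p}$ by Eq. (3). For $\mathbf x=T\mathbf g$,

$$
x_i-x_j=(\mathbf e_i-\mathbf e_j)^\top L^+C^\top W\mathbf g=\langle CL^+(\mathbf e_i-\mathbf e_j),\mathbf g\rangle_{\mathbf w},
$$

so the maximum over $TB$ is $\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}$ by Lemma 2.1. Therefore

$$
r_{G,p}(i,j)^{1/p}\le\|L^+\mathbf e_i-L^+\mathbf e_j\|_{G,q}\le\beta_{G,p}\,r_{G,p}(i,j)^{1/p},
$$

and taking $p$-th powers gives both bounds.

For a tree, $C$ has rank $n-1=m$, so it is a bijection from $\mathcal H$ to $\mathbb R^m$. Its left inverse $T$ is then also a right inverse, and $\beta_{G,p}=1$. ∎

### A.2. Proof for Proposition 3.2

By Eq. (2), the same reasoning gives $K\subseteq C^+B\subseteq\alpha_{G,p}K$. By Lemma 2.1, the maximum of $x_i-x_j$ over $C^+B$ is $\|W^{-1}(C^+)^\top(\mathbf e_i-\mathbf e_j)\|_{\mathbf w,q}=\|\mathbf f\|_q$. ∎

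## Appendix B. Proof for Proposition 3.3

**Part i).** As in Appendix A, $\max_{\mathbf x\in TB}\mathbf b^\top\mathbf x=\|L^+\mathbf b\|_{G,q}$. The sets $TB$ and $cK$ are compact convex subsets of $\mathcal H$. By the separating hyperplane theorem, the stated inequality holds for all $\mathbf b\in\mathcal H$ if and only if $TB\subseteq cK$. This inclusion means $\beta_{G,p}\le c$.

**Part ii).** The row of $CT$ indexed by an edge $\{i,j\}$ is $\pm(WC\mathbf y_{ij})^\top$. The operator $\infty$-norm is the largest absolute row sum, so

$$
\|CT\|_\infty=\max_{\{i,j\}\in E}\|\mathbf y_{ij}\|_{G,1}. \tag{5}
$$

Let $w_{\min}$ and $w_{\rm tot}$ be the least weight and the total weight. Since

$$
w_{\min}^{1/p}\|\mathbf g\|_\infty\le\|\mathbf g\|_{\mathbf w,p}\le w_{\rm tot}^{1/p}\|\mathbf g\|_\infty,
$$

we have $\beta_{G,p}\to\|CT\|_\infty$.

Take an edge $\{i,j\}$ attaining the maximum in Eq. (5). This edge alone gives $1/r_{G,p}(i,j)\ge w_{\min}$, and the potential $\mathbf e_i$ gives $1/r_{G,p}(i,j)\le w_{\rm tot}$. Thus $r_{G,p}(i,j)^{1/p}\to1$. Since $q\to1$, we obtain $\rho_{G,p}(i,j)\to\|CT\|_\infty$. The maximum over all pairs lies between $\rho_{G,p}(i,j)$ and $\beta_{G,p}$, so it has the same limit.

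**Part iii).** The matrix $CT$ is nonzero and idempotent, and $WCT$ is symmetric. Hence $CT$ is an orthogonal projector for $\langle\cdot,\cdot\rangle_{\mathbf w}$, and $\beta_{G,2}=1$. Self-adjointness and Lemma 2.1 give $\beta_{G,p}=\beta_{G,q}$, so we may assume $p\ge2$.

Fix $\mathbf y=\mathbf y_{ij}$ and list the vertices in nonincreasing order of their values in $\mathbf y$. For each of the $n-1$ nonempty proper initial segments $S$,

$$
\sum_{\ell\text{ crossing }S}w_\ell|(C\mathbf y)_\ell|=\mathbf 1_S^\top L\mathbf y=\mathbf 1_S^\top(\mathbf e_i-\mathbf e_j)\le1 .
$$

Every edge crosses at least one such $S$. Thus $\|\mathbf y\|_{G,1}\le n-1$, and Eq. (5) gives $\|CT\|_\infty\le n-1$.

The Riesz–Thorin theorem (Bergh & Löfström, 1976, Thm. 1.1.1) states that, for $p\ge2$ and complex scalars,

$$
\|M\|_{\mathbf w,p}\le\|M\|_{\mathbf w,2}^{2/p}\,\|M\|_\infty^{1-2/p}.
$$

For a real matrix, the two norms on the right are the same over $\mathbb R$ and $\mathbb C$, so the inequality also holds over $\mathbb R$. Taking $M=CT$ finishes the proof. ∎

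## Appendix C. Proof for Proposition 4.1

**i) ⇔ ii).** The image of $I-CC^+$ is $\operatorname{Ker}(C^\top)$. Thus ii) says that $W$ maps $\operatorname{Ker}(C^\top)$ into itself. This kernel is the cycle space, which is spanned by the signed indicator vectors $\mathbf z$ of the cycles. For such a $\mathbf z$, the vector $C^\top W\mathbf z$ vanishes off the cycle. At a vertex of the cycle, it equals, up to sign, the difference between the weights of the two incident cycle edges. Hence it vanishes exactly when the weights are constant along the cycle.

**ii) ⇔ iii).** If ii) holds, then

$$
T=L^+C^\top WCC^+=L^+LC^+=C^+.
$$

If iii) holds, then

$$
C^\top WCC^+=LT=LL^+C^\top W=C^\top W,
$$

because $\operatorname{Im}(C^\top)=\mathcal H$. ∎

## Appendix D. Proof for Proposition 4.2

Join $i$ and $j$ by an edge of weight 1, which we index by $0$. Add $N$ internally disjoint paths from $i$ to $j$, each having $k$ edges of weight $k/N$. We choose $N$ at the end.

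Orient all edges from $i$ towards $j$. The orientation does not affect $\alpha_{G,p}$, since changing it conjugates $CC^+$ by a diagonal sign matrix.

### D.1. Lower Bound on $\rho_{G,p}$

Let $\mathbf u$ be the potential with $u_i=1$ and $u_j=0$ that drops by $1/k$ along each path edge. Then $\|\mathbf u\|_{G,s}^s=1+k^{2-s}$ for every $s>1$.

By Jensen's inequality on each path, $\mathbf u$ minimizes $\|\mathbf x\|_{G,p}$ subject to $x_i-x_j=1$. Thus $r_{G,p}(i,j)^{-1/p}=\|\mathbf u\|_{G,p}$. Moreover, $L\mathbf u=2(\mathbf e_i-\mathbf e_j)$, so $\mathbf y_{ij}$ differs from $\mathbf u/2$ by a constant. Therefore

$$
\rho_{G,p}(i,j)=\tfrac12(1+k^{2-p})^{1/p}(1+k^{2-q})^{1/q}\ge\tfrac12\max\{k^{2/p-1},k^{2/q-1}\}=\tfrac12k^{|1-2/p|}.
$$

This holds for every $N$. The case $N=1$ is the claimed cycle.

### D.2. Upper Bound on $\alpha_{G,p}$

For an edge vector $\mathbf g$, let $\bar g_a$ be its mean on the $a$-th path, and let $\bar g$ be its mean over all $Nk$ path edges. Let $\mathbf g^\circ$ vanish on edge $0$ and equal $g_\ell-\bar g_a$ on each edge $\ell$ of path $a$.

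We first compute the Euclidean projection $CC^+\mathbf g$. A vector $\mathbf h$ lies in $\operatorname{Im}(C)$ exactly when $k\bar h_a=h_0$ for every $a$. Among such vectors with $h_0=t$, the closest to $\mathbf g$ is $\mathbf g^\circ+tC\mathbf u$. Its squared distance from $\mathbf g$ is

$$
(t-g_0)^2+k\sum_{a=1}^N(t/k-\bar g_a)^2 .
$$

Minimizing over $t$ gives

$$
CC^+\mathbf g=\mathbf g^\circ+\frac{kg_0+Nk\bar g}{k+N}\,C\mathbf u. \tag{6}
$$

Now suppose $\|\mathbf g\|_{\mathbf w,p}\le1$, and put $\tau:=k^{1-2/p}$. The terms in Eq. (6) are bounded as follows.

- Edge $0$ has weight 1, so $|g_0|\le1$.
- Jensen's inequality gives $k^2|\bar g|^p\le1$, so $k|\bar g|\le\tau$.
- Jensen's inequality on each path and the triangle inequality give $\|\mathbf g^\circ\|_{\mathbf w,p}\le2$.
- We have $\|C\mathbf u\|_{\mathbf w,p}=(1+\tau^{-p})^{1/p}\le1+1/\tau$.

Hence

$$
\alpha_{G,p}\le2+\frac{k+N\tau}{k+N}\Big(1+\frac1\tau\Big)=3+\frac{N\tau+k/\tau}{k+N}.
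$$

Choose $N=1$ if $p\ge2$, and $N=k^2$ if $p<2$. With $\sigma:=k^{|1-2/p|}\in[1,k]$, the last fraction equals $(\sigma+k/\sigma)/(k+1)$ in both cases. This is at most 1, because $(\sigma-1)(k-\sigma)\ge0$. Thus $\alpha_{G,p}\le4$. ∎
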